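\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\title{\LARGE\bf Optimal Linear Convergence of a Normalized Subgradient Method under Random Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a convex function that satisfies an acute angle condition with angle $\phi$, when each subgradient is replaced by an arbitrary vector with probability $p$. The normalized subgradient method is known to reach mean squared error $O(\log T/T)$ after $T$ queries if $p<\cos\phi/(1+\cos\phi)$. Under the same assumptions on the function, we give a variant that tolerates every $p<1/2$ and has mean squared error $\exp(-\Omega((1-2p)^2\cos^2\phi\;T))$ in every dimension. The threshold $1/2$ is optimal. We also prove that in high dimension no method improves the exponent by more than a universal factor, unless $1-2p$ is exponentially small in $1/\cos^2\phi$.
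\end{abstract}

\section{INTRODUCTION}
First-order methods often run on subgradients that are computed elsewhere and delivered over a link that the optimizer does not control. A fault or an attacker can then replace a subgradient by any vector. How often may this happen before optimization becomes impossible, and how much does it slow convergence below that point?

Turan, Uribe, Wai and Alizadeh \cite{source} considered independent corruptions of probability $p$, for convex functions whose subgradients make an angle of at most $\phi<\pi/2$ with the direction from the nearest minimizer. Their main result \cite[Theorem 2]{source} concerns the normalized subgradient method (NSM). If $p<\cos\phi/(1+\cos\phi)$, the NSM converges almost surely, with mean squared error $O(\log T/T)$. This rate is sublinear, and the tolerated probability tends to zero as the problem becomes ill-conditioned.

This paper improves both the threshold and the rate, with no further assumption on the function. For every $p<1/2$, our method has mean squared error
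\[
 R^2\exp\left(-\Omega\big((1-2p)^2\cos^2\phi\;T\big)\right),
\]
up to a constant factor, on a domain of diameter $R$ (Theorem~\ref{thm:upper}). It adds two devices to the NSM. A majority vote of random length gives an unbiased estimate of the normalized subgradient, and the step size is doubled or halved according to how far the iterate travels. Theorem~\ref{thm:lower} gives a matching lower bound for all randomized methods, in the range stated in the abstract. Finally, Proposition~\ref{prop:angle} explains the threshold of \cite{source}. A method that relies on the angle inequality alone needs $\exp(\Omega(p^2/\cos^2\phi))$ queries once $p$ is a large multiple of $\cos\phi$.

\noindent\textbf{Related Work:} Four lines of work are closest to ours.
\begin{enumerate}
\item \emph{Corrupted gradients:} The sequel \cite{range} to \cite{source} combines normalization with robust aggregation over time and across agents. For smooth strongly convex stochastic problems it converges linearly to a neighborhood of the solution. Scheinberg and Xie \cite{sx} tolerate $p>1/2$ on smooth problems by using function value estimates. We use neither smoothness nor function values.

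\item \emph{Linear rates for subgradient methods:} Without corruption, geometric step sizes give a linear rate under the angle condition \cite{shor,goffin}. Restarted stochastic methods for sharp functions \cite{xly,ddc} reach accuracy $\varepsilon$ with probability $1-\delta$, at a cost proportional to $\log(1/\varepsilon)\log(\log(1/\varepsilon)/\delta)$. A mean square guarantee calls for $\delta\approx\varepsilon^2$, so these bounds give a rate $\exp(-\Omega(\sqrt T))$. The distance travelled has been used to decide when to reduce a step size in \cite{pesme}.

\item \emph{Repetition and debiasing:} Majority voting is the standard defense against random errors; see \cite{rm} for a recent use in optimization. Protecting each step of \cite{shor,goffin} by a vote gives mean squared error $\varepsilon^2R^2$ after
\[
 O\Big(\frac{\log(1/\varepsilon)}{(1-2p)^2\cos^2\phi}\,\log\frac{1}{\varepsilon\cos\phi}\Big)
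\]
queries. Our method removes the last logarithm. Its estimator is an instance of the randomized telescoping sums of McLeish \cite{mcleish} and Rhee and Glynn \cite{rg}. Such sums have been used for gradient estimation in \cite{asi} and for Byzantine-robust learning in \cite{dyl}.

\item \emph{Noisy search and lower bounds:} In one dimension the problem is essentially noisy bisection, for which linear rates are classical \cite{bz,wfh}. Recovering from errors by backtracking is an idea from \cite{feige}. Our lower bound uses nested maxima of convex functions in the manner of Nemirovski and Yudin \cite{ny}, and it reduces from noisy search, as \cite{foster} does in one dimension.
\end{enumerate}
We are not aware of an earlier dimension-free linear rate in mean square for the model of \cite{source}, or of a lower bound in which the factors $(1-2p)^2$ and $\cos^2\phi$ multiply.

\noindent\textbf{Paper Organization:} Section~\ref{sec:setup} gives the model and the algorithm. Section~\ref{sec:upper} proves the convergence rate and its corollaries. Section~\ref{sec:lower} proves the lower bounds.

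\noindent\textbf{Notations.} Norms are Euclidean, $\Pi_S$ is the projection onto $S$, and $(t)_+=\max\{t,0\}$. The vectors $e_i$ form the standard basis. Normalizing the zero vector gives zero.

\section{PROBLEM SETUP}\label{sec:setup}
Let $\X\subset\mathbb R^d$ be convex and compact with diameter $R>0$, and let $f:\mathbb R^d\to\mathbb R$. Write $\X^\star$ for the set of minimizers of $f$ over $\X$, $x^\star(x)$ for the point of $\X^\star$ nearest to $x$, and
\[
 D(x)=\|x-x^\star(x)\|.
\]
The reply to the $t$-th query $x_t\in\X$ is
\begin{equation}\label{eq:model}
 h_t=\begin{cases} g_t\in\partial f(x_t)&\text{if }Y_t=0,\\ b_t&\text{if }Y_t=1,\end{cases}
\end{equation}
where $Y_t$ is Bernoulli$(p)$ and independent of $x_t$ and the past. For differentiable $f$ we take $g_t=\nabla f(x_t)$. An adversary chooses the vector $b_t$, and also the subgradient $g_t$ when there is a choice. It knows $f$, the method and the entire past, but not future random draws. Function values are not observed.

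\noindent\textbf{A toy example:} Let $f(x)=\max_{j\ne i}x_j$ on the probability simplex, with $i$ unknown. The minimizer is $e_i$. At a point with distinct coordinates, the gradient is the basis vector of the largest coordinate, unless that coordinate is $i$. In that case it is the basis vector of the second largest. Only two replies are possible, so an adversary that swaps them reduces a whole vector to one noisy bit. Section~\ref{sec:lower} builds a family with essentially this property and with exponentially many candidate minimizers.

\begin{definition}[\cite{shor,source}]
The function $f$ satisfies the \textbf{acute angle} condition with angle $\phi\in[0,\pi/2)$ if, for all $x\in\X$ and $g\in\partial f(x)$,
\begin{equation}\label{eq:angle}
 \langle g,x-x^\star(x)\rangle\ge \cos\phi\,\|g\|\,D(x).
\end{equation}
\end{definition}
We write $c=\cos\phi$ throughout.

Our method is Algorithm~\ref{alg:main}, which calls Algorithm~\ref{alg:vote}. Like the step sizes of \cite{source}, it uses $R$, $c$ and an upper bound $q$ on $p$. It does not need the horizon. We denote by $V$ the linear space parallel to the affine hull of $\X$. We fix a distribution $\pi$ on $\X$ that has a density on this affine hull, such as the uniform distribution on an inscribed simplex.

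\begin{algorithm}[t]
\caption{$\textsc{Direction}(y)$}\label{alg:vote}
\begin{algorithmic}
\State $m=\lceil 6/(1-2q)^2\rceil$, $M_0=0$
\For{$j=1,2,\dots$}
 \State Query $y$ another $m$ times.
 \State Project each reply onto $V$ and normalize it.
 \State Let $M_j$ be the strict majority value of the $jm$
 \State \quad vectors obtained so far, or $0$ if there is none.
 \State Toss a fair coin.
 \State On heads, \Return $\hat u=\sum_{i=1}^j2^{i-1}(M_i-M_{i-1})$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Debiased NSM with adaptive step size}\label{alg:main}
\begin{algorithmic}
\Require $a_0\in\X$, $r_0=16R$, $N=\lceil 2^{18}/c^2\rceil$
\For{epochs $k=0,1,\dots$}
 \State $w_0=a_k$, $\gamma=\frac{r_k}{cN}$, $\sigma=\min\{1,\frac{r_k}{16NR}\}$
 \For{$i=0$ to $N-1$}
  \State Draw $\zeta_i\sim\pi$ and set $y_i=(1-\sigma)w_i+\sigma\zeta_i$.
  \State $w_{i+1}=\Pi_\X\big(y_i-\gamma\,\textsc{Direction}(y_i)\big)$
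 \EndFor
 \If{$\|w_N-a_k\|\le r_k/2$}
  \State $(a_{k+1},r_{k+1})=(w_N,r_k/2)$ \Comment{accept}
 \Else
  \State $(a_{k+1},r_{k+1})=(a_k,2r_k)$ \Comment{reject}
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The output after $T$ queries is $\hat x_T=a_K$, where $K$ is the number of epochs completed. Every repeated query counts toward $T$.

\section{ROBUSTNESS ANALYSIS}\label{sec:upper}
An epoch that starts far from $\X^\star$ is likely to travel more than $r_k/2$, while one that starts close to $\X^\star$ is not. The displacement therefore shows whether the scale $r_k$ is too small, and a wrong decision can be undone later.

Until Corollary~\ref{cor:sc}, $f$ is convex and satisfies \eqref{eq:angle}, and $p\le q<1/2$. The restriction of $f$ to the affine hull of $\X$ is differentiable almost everywhere, hence almost surely at each $y_i$. At such a point $y$, all $g\in\partial f(y)$ have the same projection $\Pi_Vg$. Let $u(y)$ be its normalization. Projection onto $V$ preserves inner products with differences of points of $\X$ and does not increase norms. Also, $\Pi_Vg=0$ forces $y\in\X^\star$. Hence \eqref{eq:angle} and convexity give
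\begin{equation}\label{eq:u}
\begin{aligned}
 \langle u(y),y-x^\star(y)\rangle&\ge cD(y),\\
 \langle u(y),y-z\rangle&\ge0\quad\text{for all }z\in\X^\star.
\end{aligned}
\end{equation}
We need two auxiliary results.

\begin{lemma}\label{lem:vote}
At such a point $y$, conditionally on the past, Algorithm~\ref{alg:vote} satisfies $\E\hat u=u(y)$ and $\E\|\hat u\|^2\le2$.
\end{lemma}
\begin{proof}
Write $u=u(y)$. Let $\xi_j=1$ if the $j$-th coin shows heads and $\xi_j=-1$ otherwise, and let $J$ be the index of the first head. Summation by parts gives
\[
 \hat u-u=\sum_{j\ge1}\xi_j\,2^{j-1}\one\{J\ge j\}(M_j-u).
\]
The $j$-th coin is tossed after $M_j$ is determined, so the terms are martingale differences for every adversary.

If $M_j\ne u$, at least half of the first $jm$ replies were corrupted. The coins and the corruption indicators are independent, so Hoeffding's inequality yields
\[
 \Pr(J\ge j,\,M_j\ne u)\le2^{1-j}e^{-jm(1-2q)^2/2}\le 2^{1-j}16^{-j}.
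\]
Since $\|M_j-u\|\le2$, the second moments of the terms sum to at most $\sum_{j\ge1}4^j2^{1-j}16^{-j}=2/7$. The series thus converges in $L^2$ and has mean zero, and $\E\|\hat u\|^2\le1+2/7$.
\end{proof}

\begin{lemma}\label{lem:epoch}
Condition on the start $(a,r)$ of an epoch and on the past. Put $D=D(a)$ and $\epsilon=2^{-17}$. There are random variables $Z_1,Z_2\ge0$ with $\E Z_1^2,\E Z_2^2\le\epsilon r^2$ such that
\begin{align}
 D(w_N)&\le(D-15r/16)_++Z_1,\label{eq:Z1}\\
 \|w_N-a\|&\le2D+r/16+Z_2.\label{eq:Z2}
\end{align}
\end{lemma}
\begin{proof}
For $z\in\X^\star$ and $\rho\ge0$, let $\Psi(x)=(\|x-z\|-\rho)_+^2$. This is the squared distance to a ball, so its gradient is $2$-Lipschitz. Projection onto $\X$ does not increase $\Psi$.

Suppose that $\langle u(y_i),y_i-z\rangle\ge\alpha\|y_i-z\|$ with $\alpha\ge0$, and put $v=(\|y_i-z\|-\rho)_+$. Conditionally on $y_i$ and the past, Lemma~\ref{lem:vote} gives
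\begin{align}
 \E\Psi(w_{i+1})&\le v^2-2\gamma\alpha v+2\gamma^2\nonumber\\
 &\le(\|y_i-z\|-\rho-\gamma\alpha)_+^2+2\gamma^2.\label{eq:step}
\end{align}
Let $\delta=r/(16N)$. Then $\|y_i-w_i\|\le\delta$, $\gamma c=16\delta$, and $2N\gamma^2\le\epsilon r^2$.

First take $z=x^\star(y_i)$ and $\alpha=c$, as \eqref{eq:u} allows. Because $D(\cdot)$ is $1$-Lipschitz, for every $\rho\ge0$,
\[
 \E(D(w_{i+1})-\rho)_+^2\le\E(D(w_i)-\rho-15\delta)_+^2+2\gamma^2.
\]
Applying this $N$ times gives
\[
 \E(D(w_N)-\rho)_+^2\le(D-\rho-15r/16)_+^2+\epsilon r^2.
\]
The choice $\rho=(D-15r/16)_+$ proves \eqref{eq:Z1}.

Next take $z=x^\star(a)$, $\alpha=0$ and $\rho=D+(i+1)\delta$ in \eqref{eq:step}. The quantity $\E(\|w_i-z\|-D-i\delta)_+^2$ starts at zero and grows by at most $2\gamma^2$ per step. Together with $\|w_N-a\|\le\|w_N-z\|+D$, this proves \eqref{eq:Z2}.
\end{proof}

The main result follows.

\begin{theorem}\label{thm:upper}
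Let $f$ be convex and satisfy the acute angle condition with angle $\phi$. Let $p\le q<1/2$ and put
\[
 \lambda=2^{-25}(1-2q)^2\cos^2\phi.
\]
Against every adversary, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
 \E\|\hat x_T-x^\star(\hat x_T)\|^2\le7R^2e^{-\lambda T}\quad\text{for all }T\ge1,
\end{equation}
and
\begin{equation}\label{eq:as}
 \limsup_{T\to\infty}\frac1T\log\|\hat x_T-x^\star(\hat x_T)\|^2\le-\lambda\quad a.s.
\end{equation}
\end{theorem}
\begin{proof}
Define the potential
\[
 W_k=\max\{r_k^2,\ (16D(a_k))^3/r_k\}.
\]
The geometric mean of the two terms with weights $1/3$ and $2/3$ shows that $W_k\ge256D(a_k)^2$. Also $W_0=256R^2$.

Condition on the start of epoch $k$ and use the notation of Lemma~\ref{lem:epoch}. A rejection always gives $W_{k+1}\le4W_k$. If $D\ge r/8$, then $(16D)^3/r\ge8r^2$, and a rejection gives $W_{k+1}=W_k/2$. An acceptance gives $W_{k+1}\le W_k/4+2^{13}D(w_N)^3/r$. Therefore
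\begin{equation}\label{eq:W}
\begin{aligned}
 W_{k+1}\le{}&\tfrac12W_k+4W_k\one\{\text{reject},\,D<r/8\}\\
 &+2^{13}r^{-1}D(w_N)^3\one\{\text{accept}\}.
\end{aligned}
\end{equation}
We show that each of the last two terms has mean at most $W_k/8$.

By \eqref{eq:Z2}, a rejection with $D<r/8$ requires $Z_2>3r/16$, which has probability at most $29\epsilon$. The second term thus has mean at most $116\epsilon W_k\le W_k/8$.

On acceptance, $|D(w_N)-D|\le r/2$. There are two cases for the third term.
\begin{itemize}
\item If $D\le15r/16$, then \eqref{eq:Z1} gives $D(w_N)^3\le2rZ_1^2$. The mean is at most $2^{14}\epsilon r^2\le W_k/8$.
\item If $D>15r/16$, then by \eqref{eq:Z1} acceptance requires $Z_1\ge7r/16$, which has probability at most $6\epsilon$. Since $D(w_N)\le2D$, the term is at most $16W_k$. Its mean is at most $96\epsilon W_k\le W_k/8$.
\end{itemize}
Hence $\E W_{k+1}\le\frac34\E W_k$, and $\E D(a_k)^2\le(3/4)^kR^2$.

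It remains to count queries. One coin is tossed every $m$ queries, and an epoch ends after $N$ heads. Let $k_0=\lfloor T/(4mN)\rfloor$. The event $K<k_0$ requires fewer than $k_0N$ heads in the first $4k_0N$ tosses. By Hoeffding's inequality, it has probability at most $e^{-k_0N/2}\le(3/4)^{k_0}$. Thus
\[
 \E D(\hat x_T)^2\le R^2(\tfrac34)^{k_0}+\sum_{k\ge k_0}\E D(a_k)^2\le5R^2(\tfrac34)^{k_0}.
\]
Since $4mN\le2^{23}/((1-2q)^2c^2)$ and $\log(4/3)\ge1/4$, we obtain \eqref{eq:main}.

For each $\lambda'<\lambda$, Markov's inequality shows that the probabilities $\Pr(D(\hat x_T)^2>e^{-\lambda'T})$ are summable. The Borel--Cantelli lemma gives \eqref{eq:as}.
\end{proof}

The proof used $f$ only through \eqref{eq:u} and the agreement of the trustworthy replies. This gives counterparts of the two corollaries in \cite{source}. The first of those requires $p<1/(1+\kappa)$.

\begin{corollary}\label{cor:sc}
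Let $f$ be $\mu$-strongly convex with $\beta$-Lipschitz gradient on $\X$, with minimizer $x^\star$ in the interior of $\X$. Let $\kappa=\beta/\mu$ and $p\le q<1/2$. Then Algorithm~\ref{alg:main} with $c=\kappa^{-1/2}$ satisfies \eqref{eq:main} and \eqref{eq:as} with $\lambda=2^{-25}(1-2q)^2/\kappa$.
\end{corollary}
\begin{proof}
Put $g=\nabla f(x)=\nabla f(x)-\nabla f(x^\star)$. If $f$ is $C^2$, then $g=H(x-x^\star)$ for a symmetric matrix $0\preceq H\preceq\beta I$, so $\|g\|^2\le\beta\langle g,x-x^\star\rangle$. Mollification extends this inequality to general $f$ at interior points, and continuity extends it to $\X$. Multiplying it by $\mu\|x-x^\star\|^2\le\langle g,x-x^\star\rangle$ gives \eqref{eq:angle} with $\cos\phi=\kappa^{-1/2}$.
\end{proof}

\begin{corollary}
The conclusions of Theorem~\ref{thm:upper} also hold for a differentiable, possibly non-convex $f$ that satisfies \eqref{eq:angle}, has a unique minimizer $x^\star$ over $\X$, and has nonzero gradient on $\X\setminus\{x^\star\}$. The last property holds for the weakly pseudo-convex functions of \cite{source}.
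\end{corollary}
\begin{proof}
The trustworthy replies at a point coincide. For $y\ne x^\star$, \eqref{eq:angle} gives $\Pi_V\nabla f(y)\ne0$ and the first inequality in \eqref{eq:u}. The second follows from the first, because $\X^\star=\{x^\star\}$.
\end{proof}

\begin{remark}
Below the threshold of \cite{source}, the vote is unnecessary if the minimizer is unique. For $p\le q<c/(1+c)$, the conditional mean of $h_t/\|h_t\|$ satisfies \eqref{eq:u} with $c'=(1-q)c-q$ in place of $c$. Plain NSM steps with our step size rule therefore converge linearly, with exponent of order $c'^2$.
\end{remark}

\section{LOWER BOUNDS}\label{sec:lower}
Let $\mathcal E_T(\X,\phi,p)$ be the infimum, over randomized methods that make $T\ge1$ queries, of the worst-case value of $\E D(\hat x)^2$. The worst case is over adversaries and over convex $f$ satisfying \eqref{eq:angle}. By projection we may assume that the output $\hat x$ lies in $\X$. Each proof draws the instance at random, so it suffices to treat deterministic methods.

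\subsection{Threshold Probability}
We use a standard change of measure.

\begin{lemma}\label{lem:com}
Consider an experiment with $T$ rounds and a random hidden parameter $s$. In each round the history determines which of two observations is made:
\begin{itemize}
\item[(a)] one whose conditional law does not depend on $s$, or
\item[(b)] a bit determined by $s$ and the history, flipped independently with probability $(1-\Delta)/2$.
\end{itemize}
Let $P_s$ be the law of the history, and let $Q$ be its law when the bits in (b) are replaced by fair bits. For any events $F_s$,
\[
 \E_s P_s(F_s)\le\big(e^{\Delta^2T}\,\E_sQ(F_s)\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
The ratio $dP_s/dQ$ is a product of $T$ factors equal to $1$ or $1\pm\Delta$. Under $Q$, each has conditional second moment at most $1+\Delta^2$. Apply the Cauchy--Schwarz inequality.
\end{proof}

The next bound is the familiar one for noisy bisection (see \cite{bz}). We include its short proof.

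\begin{proposition}\label{prop:1d}
If $\X$ is a segment of length $R$ and $\Delta=(1-2p)_+$, then $\mathcal E_T(\X,\phi,p)\ge2^{-7}R^2e^{-2\Delta^2T}$ for every $\phi$. In particular, the error does not tend to zero when $p\ge1/2$.
\end{proposition}
\begin{proof}
Identify $\X$ with $[0,R]$, and let $f(x)=|x-z|$ with $z$ uniform. The adversary flips the sign of the reply with overall probability $(1-\Delta)/2$. Sequences of signs lead to finitely many queries, so almost surely no query equals $z$. Under $Q$ the output is independent of $z$. By Lemma~\ref{lem:com}, the event $|\hat x-z|\le Re^{-\Delta^2T}/8$ has probability at most $1/2$.
\end{proof}

\subsection{The Optimal Exponent}
To gain the factor $c^2$, we hide order $c^{-2}$ bits at each scale, in such a way that an exact subgradient reveals only one bit. The construction uses a binary tree.

Fix $n\ge8$, $d\ge10^{10}n^2$ and $\eta=0.01$. Call the elements of $\{0,1\}^n$ \emph{leaves}. A \emph{cylinder} is the set of leaves with a given nonempty prefix. Let $\cB$ consist of the cylinders and their complements, ordered by increasing size with ties broken in a fixed way. It has two properties.
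\begin{itemize}
\item[(B1)] Any two members are nested, are disjoint, or together cover all leaves. This holds because any two cylinders are nested or disjoint.
\item[(B2)] A member with at least two leaves is a disjoint union of two members. A cylinder splits into its children. Any other member, the complement of a cylinder $B$, splits into the sibling of $B$ and the complement of its parent.
\end{itemize}

There are unit vectors $v_B\in\mathbb R^d$, one for each cylinder, such that the points $\chi(s)=\sum_{\text{cylinders }B\ni s}v_B$ satisfy
\begin{equation}\label{eq:orth}
 \big|\langle v_B,\chi(s)\rangle-\one\{s\in B\}\big|\le\eta
\end{equation}
for all cylinders $B$ and leaves $s$. Indeed, take independent random entries $\pm d^{-1/2}$. Given $v_B$, the difference in \eqref{eq:orth} is a sum of at most $nd$ independent terms $\pm1/d$. By Hoeffding's inequality and a union bound, \eqref{eq:orth} fails with probability at most $2^{2n+2}e^{-\eta^2d/(2n)}<1$.

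Let $\cP$ be the convex hull of the points $\chi(s)$. By \eqref{eq:orth}, $\langle\chi(s),\chi(s')\rangle$ is within $\eta n$ of the length of the common prefix of $s$ and $s'$. So $\|\chi(s)\|^2\le1.01n$, and $\cP$ has diameter at most $2.01\sqrt n$. Two independent uniform leaves have a common prefix of mean length at most $1$. Hence, for uniform $s$,
\begin{equation}\label{eq:var}
 \E\|\chi(s)-\E\chi(s)\|^2\ge0.98n-1\ge n/2.
\end{equation}

Put $\ell_B(x)=\langle v_B,x\rangle$ for cylinders, and $\ell_B(x)=1-\langle v_{B^c},x\rangle$ for the other members of $\cB$. Given $\theta\in[0.2,0.3]$, call $B\in\cB$ \emph{heavy at $x$} if $\ell_B(x)>\theta$.

\begin{lemma}\label{lem:two}
Let $\dist(x,\cP)\le\eta$. Then some set is heavy; let $A_1(x)$ be the first one. If $|A_1(x)|\ge2$, there is a set $A_2(x)$ such that, for every $s\in A_1(x)$, the first heavy set that omits $s$ is $A_2(x)$.
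\end{lemma}
\begin{proof}
Write $\Pi_\cP(x)=\sum_s\nu(s)\chi(s)$ for a probability measure $\nu$. Then $|\ell_B(x)-\nu(B)|\le2\eta$ for all $B\in\cB$. One of the two largest cylinders has mass at least $1/2$, so it is heavy.

Let $|A_1|\ge2$. No proper subset of $A_1$ is heavy, so (B2) gives $\nu(A_1)\le2(\theta+2\eta)\le0.64$. Then $\ell_{A_1^c}(x)\ge0.34$, and $A_1^c$ is heavy.

Fix $s\in A_1$, and let $A$ be the first heavy set that omits $s$. No proper subset of $A$ is heavy. We apply (B1) to $A$ and $A_1$. They are not nested, because $s\in A_1\setminus A$ and $A_1$ has no heavy proper subset. If they cover all leaves, then $A\supseteq A_1^c$, and so $A=A_1^c$. Thus $A$ is disjoint from $A_1$ in every case. It is therefore the first heavy set disjoint from $A_1$, which does not depend on $s$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is a universal constant $C$ with the following property. Let $\phi\in[0,\pi/2)$, $p<1/2$, $R>0$ and $d\ge1/\cos^4\phi$, and put
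\[
 \Delta=\max\{1-2p,\ \exp(-10^{-7}/\cos^2\phi)\}.
\]
There is a convex compact $\X\subset\mathbb R^d$ of diameter $R$ such that, for every $T\ge1$,
\[
 \mathcal E_T(\X,\phi,p)\ge C^{-1}R^2\exp(-C\Delta^2\cos^2\phi\;T).
\]
\end{theorem}
\begin{proof}
The adversary can imitate a smaller $p$ by sometimes answering truthfully, so assume $1-2p=\Delta$. Let $n=\lfloor10^{-5}/c^2\rfloor$. If $n<8$, then $c$ is bounded below by a universal constant and Proposition~\ref{prop:1d} suffices.

Assume $n\ge8$. Then $d\ge10^{10}n^2$, $n\ge10^{-5}/(2c^2)$ and $\Delta^{-2}\le e^{n/25}$. By scaling, take $R^2=5n$. Let $\X\supset\cP$ be the ball of diameter $R$ centered at the origin. Set
\[
 T_0=\lfloor n/(4\Delta^2)\rfloor,\qquad L=4\lceil T/T_0\rceil.
\]

\emph{Step 1: the functions.} Draw leaves $s_1,\dots,s_{L+1}$ and $\theta\in[0.2,0.3]$ uniformly and independently. Define rescaled coordinates by
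\[
 x^{(1)}=x,\qquad x^{(k+1)}=10x^{(k)}-9\chi(s_k).
\]
Fix $o\in\cP$, and define $z$ by $z^{(L+2)}=o$. Then $z^{(k)}=0.9\chi(s_k)+0.1z^{(k+1)}\in\cP$ for $k\le L+1$, and
\begin{equation}\label{eq:z}
 z=0.9\sum_{k=1}^{L+1}10^{1-k}\chi(s_k)+10^{-L-1}o.
\end{equation}
\emph{Level $k$} is the following list of convex functions of $x$:
\[
 \dist(x^{(k)},\cP)-\theta/30,\quad\text{then}\quad\ell_B(x^{(k)})-\theta\ \ (B\in\cB),
\]
with $\cB$ in its order. Concatenate levels $1,\dots,L+1$ into a list $\psi_1,\dots,\psi_{I-1}$, and append $\psi_I(x)=\|x-z\|$. An index is \emph{admissible} unless it belongs to a pair $(k,B)$ with $s_k\in B$.

Let $H\ge1$ bound all the $\psi_i$ on $\X$, for all leaves and all $\theta$. For $0<\omega\le\eta/H$, define the convex function
\[
 f(x)=\max_{i\text{ admissible}}\omega^i\psi_i(x).
\]
If $s_k\notin B$, then
\begin{equation}\label{eq:margin}
 \ell_B(z^{(k)})\le0.9\eta+0.1(1+\eta)=0.11.
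\end{equation}
So every admissible $\psi_i$ with $i<I$ is negative at $z$. It follows that $f(z)=0$ and $f>0$ elsewhere.

We check \eqref{eq:angle} at $x\in\X\setminus\{z\}$. A function $\psi_i$ that attains the maximum is positive at $x$, hence differentiable there. The vectors satisfying \eqref{eq:angle} form a convex cone, so it suffices to check each such gradient. Note that $x-z$ is a positive multiple of $x^{(k)}-z^{(k)}$.
\begin{itemize}
\item For $\psi_I$ the angle is zero.
\item For the distance function of level $k$, we have $\delta:=\dist(x^{(k)},\cP)\ge1/150$. Since $z^{(k)}\in\cP$, the cosine is at least $\delta/(\delta+2.01\sqrt n)\ge1/(303\sqrt n)$.
\item For an affine function of level $k$, the distance function of that level has a smaller index, so its value is at most $\omega H\le\eta$. Hence $\dist(x^{(k)},\cP)\le0.02$. By \eqref{eq:margin}, the cosine is at least $0.09/(0.02+2.01\sqrt n)$.
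\end{itemize}
These bounds exceed $c$, because $c\le1/(316\sqrt n)$.

\emph{Step 2: the replies.} Let $i(x)$ be the first admissible index with $\psi_i(x)>0$, and let $i(z)=I$. Put $G_i(x)=\omega^i\nabla\psi_i(x)$, with value $0$ where the gradient does not exist.

Suppose that $i(x)$ is an affine index of level $k$. Then $\dist(x^{(k)},\cP)\le\theta/30\le\eta$, so Lemma~\ref{lem:two} applies at $x^{(k)}$. If $|A_1(x^{(k)})|\ge2$, then $i(x)$ is the index of $(k,A_1)$ when $s_k\notin A_1$, and that of $(k,A_2)$ when $s_k\in A_1$. In this case let $i'(x)$ be the other of these two indices. In all remaining cases let $i'(x)=i(x)$. The adversary sends $b_t=G_{i'(x_t)}(x_t)$.

In the \emph{ideal} experiment, the trustworthy reply at $x$ is $G_{i(x)}(x)$. In the \emph{real} experiment it is this vector whenever this vector is a subgradient, and some subgradient otherwise. The terms of $f$ before $i(x)$ are nonpositive, and the later ones are at most $\omega^{i(x)+1}H$. So the two replies agree unless
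\begin{equation}\label{eq:layer}
 0<\psi_i(x)\le\omega H\quad\text{for some }i<I.
\end{equation}
Fix the leaves. The maps $G_i$ do not depend on $\theta$. Hence all ideal queries lie in a set of at most $TI^T$ points that does not depend on $\theta$. For each such point and each $i$, \eqref{eq:layer} confines $\theta$ to an interval of length at most $30\omega H$. The two experiments therefore differ with probability at most
\begin{equation}\label{eq:couple}
 300\,\omega H\,TI^{T+1}.
\end{equation}

\emph{Step 3: each level takes many queries.} Work in the ideal experiment and condition on $\theta$. Let the method repeat its last query after time $T$. Say that $x$ \emph{hits level $k$} if
\[
 \dist(x^{(k)},\cP)\le\theta/30\quad\text{and}\quad A_1(x^{(k)})=\{s_k\}.
\]
The point $x^{(k)}$ depends only on $x$ and $s_1,\dots,s_{k-1}$. Given these, the reply to a query that does not hit level $k$ is of one of two kinds.
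\begin{itemize}
\item[(a)] Suppose that an admissible function of an earlier level is positive, or the distance function of level $k$ is positive, or $A_1(x^{(k)})$ is a singleton. Then the reply follows a law that does not involve $s_k,\dots,s_{L+1}$.
\item[(b)] Otherwise, by Step 2, the reply is determined by the bit $\one\{s_k\in A_1(x^{(k)})\}$ flipped with probability $p$.
\end{itemize}
Let $\tau_0=1$, and let $\tau_k$ be the first $t\ge\tau_{k-1}$ at which $x_t$ hits level $k$, or $\infty$ if there is none. A query made before $\tau_k$ misses some level $j\le k$. So $\tau_k$ and the replies before it are functions of $s_1,\dots,s_k$ and of the corruption indicators before $\tau_k$.

Condition on $s_1,\dots,s_{k-1}$, on a finite value of $\tau_{k-1}$, and on the indicators before $\tau_{k-1}$. Then $s_k$ is uniform and the remaining indicators are independent. Answer the next $T_0$ queries by the laws in (a) and (b), even if they hit level $k$. This does not change the time of the first hit.

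Let $F_s$ be the event that one of these queries would hit level $k$ if $s_k$ were $s$. A query does so for at most one $s$, so $\sum_sQ(F_s)\le T_0$. Lemma~\ref{lem:com} gives
\begin{align*}
 \Pr(\tau_k<\tau_{k-1}+T_0)&\le\big(T_02^{-n}e^{\Delta^2T_0}\big)^{1/2}\\
 &\le\big(\tfrac n4e^{-0.4n}\big)^{1/2}\le\tfrac12.
\end{align*}
If $\tau_L\le T$, then $\tau_k<\tau_{k-1}+T_0$ for at least $3L/4$ of the indices $k\le L$. Markov's inequality yields $\Pr(\tau_L>T)\ge1/3$.

\emph{Step 4: the error.} The event $\{\tau_L>T\}$, and the output on that event, are independent of $s_{L+1}$. By \eqref{eq:z} and \eqref{eq:var}, the ideal experiment has
\[
 \E\|\hat x-z\|^2\ge\tfrac13\cdot0.81\cdot100^{-L}\cdot\tfrac n2=0.027R^2100^{-L}.
\]
The loss is at most $R^2$, and $H$ and $I$ do not depend on $\omega$. Choose $\omega$ so that \eqref{eq:couple} is at most $0.007\cdot100^{-L}$. The real experiment then has error at least $0.02R^2100^{-L}$. Finally, $T_0\ge n/(8\Delta^2)$ gives $L\le4+6.4\cdot10^6\Delta^2c^2T$.
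\end{proof}

With $q=p$, the exponents in Theorems~\ref{thm:upper} and~\ref{thm:lower} agree up to a universal factor whenever $1-2p\ge\exp(-10^{-7}/c^2)$. In that range, and for small $\varepsilon$, the dimension-free complexity of reaching mean squared error $\varepsilon^2R^2$ is
\[
 \Theta\left(\frac{\log(1/\varepsilon)}{(1-2p)^2\cos^2\phi}\right).
\]
In the remaining range we have $c^{-2}\le10^7\log\frac1{1-2p}$. There Proposition~\ref{prop:1d} shows that our exponent is optimal up to a factor $O(c^{-2})=O(\log\frac1{1-2p})$.

\subsection{Methods That Use Only the Angle}
Algorithm~\ref{alg:vote} uses the fact that exact subgradients agree at almost every point. The proof in \cite{source} uses less. It remains valid in a \emph{relaxed model}, where a trustworthy reply is any unit vector satisfying \eqref{eq:angle}, chosen afresh at each query. In that model its threshold cannot be raised much at polynomial cost.

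\begin{proposition}\label{prop:angle}
Let $p\le1/2$ and $T+2\le\frac12\exp(2^{-14}p^2/c^2)$. In the relaxed model there is a convex compact set $\X$, of some diameter $R>0$, on which every method with $T$ queries has worst-case mean squared error at least $R^2/576$.
\end{proposition}
\begin{proof}
Let $d=\lfloor p/(128c^2)\rfloor$. The hypothesis implies $d\ge1$, so $d\ge p/(256c^2)$. Let $\X=\{x\in[0,1]^d:\sum_ix_i\le pd\}$. Then $R^2\le2pd$ and $cR\le p/8$. Let $f(x)=\|x-z\|$, where $z$ has independent Bernoulli$(p/2)$ entries.

Define a reference oracle that ignores $z$. At $x$, put $S=\{i:x_i\ge p/8\}$. If $|S|\ge d/2$, it returns $e_i$ for a uniform $i\in S$. Otherwise it returns $-|S^c|^{-1/2}\sum_{i\notin S}e_i$. Call the query \emph{typical} if $\sum_{i\in S}z_i\le p|S|$ in the first case, and if $\sum_{i\notin S}z_i\ge p|S^c|/4$ in the second.

At a typical query, the reply $h$ satisfies $\langle h,x-z\rangle\ge p/8\ge cR$ with probability at least $1-p$. If $z\in\X$, the law of $h$ is thus a mixture that gives weight $1-p$ to valid trustworthy replies. An adversary can reproduce this law exactly.

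Under the reference oracle, the queries and $\hat x$ are independent of $z$. Since $\hat x\in\X$, at least $d/4$ of its entries are below $2/3$. By the multiplicative Chernoff bounds, each of the following events has probability at most $e^{-pd/64}$:
\begin{itemize}
\item a given query is not typical;
\item $z\notin\X$;
\item $z$ has fewer than $pd/16$ ones among those entries.
\end{itemize}
These $T+2$ events have total probability at most $1/2$. Outside them the run is a valid run of the relaxed model, and $\|\hat x-z\|^2\ge pd/144\ge R^2/288$. Conditioning the prior on $z\in\X$ completes the proof.
\end{proof}

As $c\to0$, a query budget polynomial in $1/c$ therefore requires $p=O(c\sqrt{\log(1/c)})$ in the relaxed model. The same scale appears in the malicious noise rate that Long and Servedio \cite{ls} tolerate when learning large-margin halfspaces.

\section{CONCLUSIONS}
Under the acute angle condition, a debiased normalized subgradient method converges linearly, in mean square and almost surely, for every corruption probability below $1/2$. Its exponent has order $(1-2p)^2\cos^2\phi$. This order is optimal in high dimension unless $1-2p$ is exponentially small in $1/\cos^2\phi$, where a logarithmic gap remains open. The numerical constants were chosen to keep the proofs short and are far from practical, and we report no experiments. The lower bounds use non-smooth functions, so we do not claim optimality for the smooth class in Corollary~\ref{cor:sc}.

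\begin{thebibliography}{99}
\bibitem{source} B. Turan, C. A. Uribe, H.-T. Wai, and M. Alizadeh, ``On robustness of the normalized subgradient method with randomly corrupted subgradients,'' arXiv:2009.13725, 2020.
\bibitem{range} B. Turan, C. A. Uribe, H.-T. Wai, and M. Alizadeh, ``Robust distributed optimization with randomly corrupted gradients,'' arXiv:2106.14956, 2021.
\bibitem{sx} K. Scheinberg and M. Xie, ``Stochastic adaptive optimization with unreliable inputs: A unified framework for high-probability complexity analysis,'' arXiv:2511.19411, 2025.
\bibitem{shor} N. Z. Shor, \emph{Minimization Methods for Non-Differentiable Functions}. Springer, 1985.
\bibitem{goffin} J.-L. Goffin, ``On convergence rates of subgradient optimization methods,'' \emph{Math. Programming}, vol. 13, 1977.
\bibitem{xly} Y. Xu, Q. Lin, and T. Yang, ``Stochastic convex optimization: Faster local growth implies faster global convergence,'' in \emph{ICML}, 2017.
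\bibitem{ddc} D. Davis, D. Drusvyatskiy, and V. Charisopoulos, ``Stochastic algorithms with geometric step decay converge linearly on sharp functions,'' arXiv:1907.09547, 2019.
\bibitem{pesme} S. Pesme, A. Dieuleveut, and N. Flammarion, ``On convergence-diagnostic based step sizes for stochastic gradient descent,'' in \emph{ICML}, 2020.
\bibitem{rm} P. Richt\'arik and A. Mahran, ``Near-optimal smooth convex optimization with a comparison oracle,'' arXiv:2611.29533, 2026.
\bibitem{mcleish} D. McLeish, ``A general method for debiasing a Monte Carlo estimator,'' \emph{Monte Carlo Methods Appl.}, vol. 17, 2011.
\bibitem{rg} C.-H. Rhee and P. W. Glynn, ``Unbiased estimation with square root convergence for SDE models,'' \emph{Operations Research}, vol. 63, 2015.
\bibitem{asi} H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, ``Stochastic bias-reduced gradient methods,'' in \emph{NeurIPS}, 2021.
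\bibitem{dyl} R. Dorfman, N. Yehya, and K. Y. Levy, ``Dynamic Byzantine-robust learning: Adapting to switching Byzantine workers,'' arXiv:2402.02951, 2024.
\bibitem{bz} M. V. Burnashev and K. Sh. Zigangirov, ``An interval estimation problem for controlled observations,'' \emph{Probl. Peredachi Inf.}, vol. 10, no. 3, 1974.
\bibitem{wfh} R. Waeber, P. I. Frazier, and S. G. Henderson, ``Bisection search with noisy responses,'' \emph{SIAM J. Control Optim.}, vol. 51, 2013.
\bibitem{feige} U. Feige, P. Raghavan, D. Peleg, and E. Upfal, ``Computing with noisy information,'' \emph{SIAM J. Comput.}, vol. 23, 1994.
\bibitem{ny} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{foster} D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth, ``The complexity of making the gradient small in stochastic convex optimization,'' arXiv:1902.04686, 2019.
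\bibitem{ls} P. M. Long and R. A. Servedio, ``Learning large-margin halfspaces with more malicious noise,'' in \emph{NIPS}, 2011.
\end{thebibliography}

\end{document}
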